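\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\title{Slow cooling in a high-dimensional random energy landscape\\ and descent below the threshold energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Langevin dynamics of a particle in an $N\gg1$ dimensional Gaussian landscape. The covariance $f$ is short-ranged, in the sense that $(f'')^{-1/2}$ is strictly convex, and the parabolic confinement is weak enough for the glass transition to be discontinuous. The particle is cooled from a high temperature, with $N\to\infty$ first and the cooling rate sent to zero afterwards. We prove that at all but a vanishing fraction of times its energy is at most an explicit function of the temperature. Everywhere below the dynamical transition this function is strictly lower than the threshold energy of the standard aging solution. A matching lower bound is not proved. The argument identifies the TAP functional of the model, shows that below the transition the dynamics visits only marginally stable states, and bounds the entropy of those states by transporting them to a rougher landscape.
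\end{abstract}

How deep a slowly cooled system sinks into a rugged energy landscape is an old question, both for glasses and for optimization by simulated annealing. For mean-field models with a discontinuous glass transition the classical answer is that relaxation stops at a \emph{threshold} energy \cite{CK,CLD}. Later work has questioned this answer. Arguments based on the conservation of complexity \cite{MRT} and on the following of metastable states \cite{SF,KZ}, as well as numerical solutions of the dynamical equations \cite{FFR,Baldwin}, indicate that suitable protocols go lower. These arguments are not proofs, and state following breaks down for the marginal states that slow cooling selects \cite{SF,FFR}.

We consider the question for a single particle at ${\bf x}\in\mathbb R^N$ with energy
\begin{equation}\label{model}
H({\bf x})=\frac{\mu}{2}|{\bf x}|^2+V({\bf x}),\qquad
\E\, V({\bf x})V({\bf x}')=Nf\Big(\frac{|{\bf x}-{\bf x}'|^2}{2N}\Big),
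\end{equation}
where $V$ is a centred Gaussian field. From now on vectors are not set in bold. The equilibrium theory of this model was developed in \cite{MP,FS} and is now rigorous \cite{BAK}. Its dynamics was analysed in \cite{CLD}.

Fyodorov, Sommers and Williams \cite{FSW} asked how the stationary points of (\ref{model}) are related to glassy behaviour. To reach positive temperatures they averaged $H$ against a Gaussian of variance $T/\mu$. They found that the averaged landscape acquires exponentially many stationary points, in the mean, exactly on the de Almeida--Thouless line. They left open the construction of the Thouless--Anderson--Palmer (TAP) functional.

Our goal is to follow the cooling through the dynamical transition and below it. We show that the averaged landscape of \cite{FSW}, with its variance set free and an Onsager term added, is the TAP functional. The variance can also be made \emph{negative}. This allows one and the same family of metastable states to be examined at two different temperatures, which is the key to the proof.

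We make two assumptions.

\medskip\noindent
{\bf (S)} $f(r)=\int_{(0,\infty)}e^{-kr}\nu(dk)$ for a positive measure $\nu$, and the integral is finite for $r>r_-$, where $-\infty\le r_-<0$. The function $\chi=(f'')^{-1/2}$ is strictly convex on $(r_-,\infty)$ and tends to $0$ at $r_-$.

\smallskip\noindent
{\bf (D)} $0<\mu<\sqrt{f''(0)}$, and the solution $d_c$ of $\chi(d_c)=1/\mu$ satisfies $d_c\,\chi'(d_c)>\chi(d_c)$.
\medskip

\noindent
The Laplace representation in (S) is the usual condition for (\ref{model}) to make sense in every dimension. Convexity of $\chi$ describes short-range correlations, cf.\ \cite{FS}. Assumption (D) makes the transition discontinuous. Both hold for $f(r)=e^{-r}$ with $\mu<1/e$, and for $f(r)=(1+r)^{-\gamma}$ with any $\gamma>0$ and small enough $\mu$.

Put
\begin{equation}\label{defs}
\Theta(d)=\int_0^d rf''(r)\,dr,\qquad e(d)=\frac{\mu d}{2}+\frac{f'(d)}{2\mu},\qquad
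G_\beta(r)=\frac1r+\beta^2[f'(r)-f'(0)] .
\end{equation}
The derivative $G_\beta'(r)$ has the sign of $\beta r-\chi(r)$. Let $\beta_0=\min_{r>0}\chi(r)/r$; by (D) the minimum is attained below $d_c$. For $\beta\ge\beta_0$ let $d_\beta$ be the smallest root of $\beta d=\chi(d)$. There is at most one other root, and $G_\beta$ increases between the two. We have $\beta d_\beta<1/\mu$ and
\[
\frac{G_\beta(1/\beta\mu)-G_\beta(d_\beta)}{\beta}=\int_{\beta d_\beta}^{1/\mu}\big[f''(u/\beta)-u^{-2}\big]du .\]
The integrand vanishes at the lower limit, so this expression is strictly increasing in $\beta$. It is negative at $\beta_0$ and positive at $\chi(d_c)/d_c$. Its unique zero $\beta_d$ is the inverse temperature of the \emph{dynamical transition}. We write $d_1=d_{\beta_d}$. By convexity,
\begin{equation}\label{slope}
\chi'(r)<\beta_d\qquad\mbox{for } r\le d_1 .
\end{equation}

The energy of the high-temperature phase is $E_{eq}(\beta)=e(1/\beta\mu)-\beta\,\Theta(1/\beta\mu)$. Set $E_*=E_{eq}$ for $\beta\le\beta_d$, and for $\beta\ge\beta_d$ set
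\begin{equation}\label{Estar}
E_*(\beta)=\varepsilon_*(d_\beta)-\beta\,\Theta(d_\beta),\qquad
\varepsilon_*(d)=E_{eq}(\beta_d)+\beta_d\Theta(d_1)-\int_d^{d_1}\sqrt{f''(r)}\,dr .
\end{equation}

The threshold energy is the energy of the marginal aging solution with one effective temperature \cite{CK,CLD}. In the present notation it is defined as follows. For $0\le d\le d_1$ let $\hat d>d$ be the unique solution of $f'(\hat d)-f'(d)=\mu(\hat d-d)/\chi(d)$. Let $g$ be the affine function with $g(d)=\chi(d)$ and $g(\hat d)=1/\mu$. Then
\begin{equation}\label{Eth}
E_{th}(\beta)=\varepsilon_{th}(d_\beta)-\beta\,\Theta(d_\beta),\qquad
\varepsilon_{th}(d)=e(\hat d)-\int_d^{\hat d}f''(r)g(r)\,dr .
\end{equation}

\stmt{Theorem}{Assume {\rm(S)} and {\rm(D)}. Let $b\in C^1[0,1]$ be nondecreasing, with $0<b(0)<\beta_0$. Let
\begin{equation}\label{SA}
dX_t=-b(t/\tau)\nabla H(X_t)\,dt+\sqrt2\,dB_t,\qquad 0\le t\le\tau,
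\end{equation}
where $X_0$ is an independent standard Gaussian vector. Then for every $\eta>0$
\begin{equation}\label{main}
\lim_{\tau\to\infty}\limsup_{N\to\infty}\;
\mathbb P\Big\{\int_0^1\Big[\frac{H(X_{u\tau})}{N}-E_*(b(u))\Big]_+du>\eta\Big\}=0 .
\end{equation}
Moreover, $E_{th}(\beta)-E_*(\beta)$ is strictly positive and strictly increasing for $\beta>\beta_d$.}

We first describe the distributions on which the dynamics can rest for a long time (Lemmas 1--5). We then determine which of them it can reach (Lemmas 6 and 7) and bound their entropy in terms of their energy (Lemma 8). The second law of thermodynamics turns that bound into (\ref{main}).

We begin by embedding $V=V_0$ in a centred Gaussian field $V_s(x)$, $s>r_-$, with
\begin{equation}\label{family}
\E\,V_s(x)V_{s'}(x')=Nf\Big(\frac{|x-x'|^2}{2N}+\frac{s+s'}{2}\Big),\qquad
H_s(x)=\frac\mu2(|x|^2+Ns)+V_s(x).
\end{equation}
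The kernel is positive definite because it is so for each exponential $e^{-kr}$. Let $W_s(x)=\nabla^2V_s(x)-N^{-1}\Delta V_s(x)\,I$ be the traceless part of the Hessian.

\stmt{Lemma 1}{Let $s$ range over a compact subset of $(r_-,\infty)$. There is a constant $C$ such that for each $R$ the following hold on an event $\Omega_N$ of probability at least $1-Ce^{-N}$.

{\rm(a)} In operator norm, $\|\partial_s^j\nabla^kV_s(x)\|\le CN^{1-k/2}(1+|x|/\sqrt N)^{1/2}$ for all $x$ and $j+k\le3$.

{\rm(b)} $\partial_sV_s(x)-\frac12\Delta V_s(x)=o(N)$, uniformly in $s$ and $|x|\le R\sqrt N$.

{\rm(c)} For each $n$, uniformly in $s_i$ and $|x_i|\le R\sqrt N$,
\[
\frac1N\tr\prod_{i=1}^nW_{s_i}(x_i)=\sum_{\pi}\prod_{\{i,j\}\in\pi}f''\Big(\frac{|x_i-x_j|^2}{2N}+\frac{s_i+s_j}2\Big)+o(1),
\]
where $\pi$ runs over the non-crossing pairings of $\{1,\dots,n\}$.}

\pf A derivative in (a), evaluated on vectors of length $\sqrt N$, is a Gaussian process of variance $O(N)$. Its canonical distance is at most a constant times the Euclidean distance in those vectors, $x$ and $s\sqrt N$. Apply the Dudley and Borell--TIS inequalities on balls of radius $\sqrt N$. A union bound over the $(C\rho)^N$ such balls needed to cover $|x|\le\rho\sqrt N$ gives (a).

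The field in (b) has variance $f''(s)/2$. A deviation of size $\eta N$ therefore has probability $e^{-c\eta^2N^2}$.

For (c), fix the points and compress the matrices to the orthogonal complement of the vectors $x_i-x_j$. By differentiating (\ref{family}) one finds jointly Gaussian GOE matrices with the stated correlations, up to multiples of the identity of size $o(1)$. By (a), the compression changes normalized traces by $o(1)$, and each matrix may be replaced by a bounded Lipschitz function of it. The mean of the trace converges to the stated limit by asymptotic freeness \cite{AGZ}. By Gaussian concentration, a deviation $\eta$ again has probability $e^{-c\eta^2N^2}$.

Both estimates survive a union bound over nets with $e^{O(N)}$ points, and (a) extends them off the nets. \epf

By (b), for $s>0$ the function $H_s$ agrees up to $o(N)$ with the Gaussian average of $H$ of variance $s$. For $s<0$ it is a rougher landscape of which $H$ is such an average. By (c), the spectrum of $W_s(x)$ converges uniformly to a semicircle. We can therefore fix $\omega_N\to0$, with $\omega_N\ge N^{-1/2}$, such that at most $\omega_NN$ eigenvalues lie below $-2\sqrt{f''(s)}-\omega_N$. A sequence $L_N$ is called \emph{admissible} if $L_N^k\omega_N\to0$ for every $k$.

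It is convenient to multiply $V_s$ by a smooth cutoff equal to $1$ for $|x|\le R\sqrt N$ and to $0$ for $|x|\ge2R\sqrt N$. The bounds in (a) then hold without the growth factor, with a constant depending on $R$. We also have
\begin{equation}\label{dissip}
x\cdot\nabla H_s(x)\ge\frac\mu2|x|^2-C_0N ,
\end{equation}
with $C_0$ independent of $R$. We take $R$ large in terms of $f$, $\mu$ and $b$. By It\^o's formula for $|X_t|^2$, the process (\ref{SA}) stays in the ball $|x|\le R\sqrt N$ with probability tending to one. It is thus enough to treat the cut-off landscape. We do so from now on, and we condition on $\Omega_N$.

Limits in $N$ are taken along subsequences when necessary. ``Most'' means with probability $1-o(1)$. The differential entropy $h$ of a density $\sigma$ satisfies
\[
-\frac N2\log\frac{\E|\nabla\log\sigma|^2}{2\pi eN}\le h(\sigma)\le\frac N2\log\frac{2\pi e\,\E|x|^2}{N}.
\]
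Together with Jensen's inequality, this shows that exceptional values of a conditioning variable contribute only $o(N)$ to the entropy bounds below.

For the moment fix the disorder, and consider the slightly more general potentials
\[
U_s(x)=\beta V_s(x)+\frac\lambda2(|x|^2+Ns)-v\cdot x,\qquad U=U_0 .
\]
Here $\beta$ tends to a positive limit, $\lambda$ is bounded and of either sign, and $|v|=O(\sqrt N)$. A sequence of smooth positive densities $\sigma$ is called \emph{locally stationary} for $U$ if
\begin{equation}\label{LS}
\mathcal I(\sigma):=\int|\nabla\log\sigma+\nabla U|^2\,d\sigma=o(N),
\end{equation}
if $\sigma$ is the image of a standard Gaussian (or Wiener) measure under a map with admissible Lipschitz constant, and if $|x|/\sqrt N$ concentrates under $\sigma$ at a value below $R/4$. For $U=\beta H$ the last condition is automatic. Indeed, (\ref{LS}) gives $\int x\cdot\nabla U\,d\sigma=N+o(N)$, and (\ref{dissip}) applies.

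We write $\Var\sigma$ for the trace of the covariance. Let $X_t$ now solve $dX=-\nabla U\,dt+\sqrt2\,dB$ with $X_0\sim\sigma$, and put $m_t(x)=\E[X_t|X_0=x]$. Finally, set
\[
S(d)=\frac12\log(2\pi ed)-\frac{\beta^2}{2}\Theta(d),\qquad
\Lambda(d)=\frac12\log(2\pi ed)+\frac{\beta^2}{2}\Theta(d).
\]
Lemmas 2--6 use neither (D) nor the convexity of $\chi$. They therefore apply also to $V_{-s}$ in place of $V$, with $f(\cdot-s)$ in place of $f$.

\stmt{Lemma 2}{Let $\sigma$ be locally stationary and let $\ell=\lim N^{-1}\int\Delta U\,d\sigma$. Then $D(t)=\lim\E|X_t-X_0|^2/2N$ increases, as $t\to\infty$, to the smallest positive root $d$ of $G_\beta(d)=\ell$. Also $\Var\sigma\ge Nd-o(N)$. If
\begin{equation}\label{P}
\beta r<\chi(r)\qquad\mbox{for }0<r<d,
\end{equation}
then $h(\sigma)\ge NS(d)-o(N)$.}

\pf We treat at the same time a pinned version of $\sigma$, which will give the entropy bound. Fix $p\ge0$ and let $y=pX_0+\sqrt p\,\zeta$, with $\zeta$ standard Gaussian. Let $\sigma_y$ be the law of $X_0$ given $y$. In this proof $X_t$ is the Langevin process for $U+p|x|^2/2-y\cdot x$.

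Let $\hat X$ have the same starting point and noise, but drift $\nabla\log\sigma_y$. Given $y$, it is stationary and reversible. The two drifts differ by $\nabla\log\sigma+\nabla U$, so Gr\"onwall's lemma gives
\begin{equation}\label{couple}
\E\sup_{t'\le t}|X_{t'}-\hat X_{t'}|^2\le Ce^{Ct}\,\mathcal I(\sigma)=o(N).
\end{equation}
By Gaussian concentration, $\Delta U(X_t)/N\to\ell$ and $|X_t-X_{t'}|^2/2N\to D(|t-t'|)$ in probability, along a subsequence. Autocorrelations of a reversible process are nonnegative, so $D(t)\le M(p):=\lim N^{-1}\E\Var\sigma_y$.

Let $J_t=\partial X_t/\partial X_0$ at fixed $y$. Let $F$ be a vector field with bounded Lipschitz constant and $|F(0)|=O(\sqrt N)$. Reversibility gives
\[
\E\,F(\hat X_t)\cdot(\hat X_t-\hat X_0)=-\int_0^t\E\,F(\hat X_{t'})\cdot\nabla\log\sigma_y(\hat X_0)\,dt' .
\]
Using (\ref{couple}) and integrating by parts in $X_0$, we obtain the fluctuation--dissipation relation
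\begin{equation}\label{FDT}
\E\,F(X_t)\cdot(X_t-X_0)=\int_0^t\E\tr[\nabla F(X_{t'})J_{t'}]\,dt'+o(N).
\end{equation}
For $F(x)=x$ it says that $D'(t)=\Gamma(t):=\lim N^{-1}\tr J_t$.

Next expand the solution of $\dot J=-(\nabla^2U(X_t)+p)J$ in time-ordered products of the matrices $\beta W_0(X_{t'})$. Their norms are bounded, so Lemma 1(c) can be applied term by term. All pairings have positive weight, and hence $\Gamma>0$. Let $W$ be a further matrix of the kind considered in Lemma 1(c), whose limiting correlation with $W_0(X_{t'})$ is $c(t')$. Sorting the pairings according to the partner of $W$ gives
\begin{equation}\label{SD}
\frac1N\tr(WJ_t)\to-\beta\int_0^tc(t')\,\Gamma(t-t')\Gamma(t')\,dt' .
\end{equation}
The choice $W=W_0(X_t)$ yields the mode-coupling equation
\[
\Gamma'(t)=-(\ell+p)\Gamma(t)+\beta^2\int_0^tf''(D(t-t'))\,\Gamma(t-t')\Gamma(t')\,dt',\qquad\Gamma(0)=1,
\]
which determines $D$ uniquely. Integrating it once,
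\[
\Gamma(t)=1-(\ell+p)D(t)+\beta^2\int_0^t\Gamma(t')\big[f'(D(t-t'))-f'(0)\big]dt'
\le D(t)\big[G_\beta(D(t))-\ell-p\big].
\]
The function $D$ increases to a finite limit $d(p)\le M(p)$. Since $\Gamma>0$, the inequality shows that $G_\beta>\ell+p$ on $(0,d(p))$. Since $\Gamma$ is integrable, letting $t\to\infty$ in the equality shows that $G_\beta(d(p))=\ell+p$. The case $p=0$ gives the first two claims.

For the last claim we use the relation between entropy and minimal mean square error \cite{GSV}:
\[
\frac{h(\sigma)}N=\frac12\log(2\pi e)+\frac12\int_0^\infty\Big[\frac{\E\Var\sigma_y}{N}-\frac1{1+p}\Big]dp .
\]
The Cram\'er--Rao bound $N^{-1}\E\Var\sigma_y\ge1/(p+C)$ justifies Fatou's lemma. In a lower bound we may therefore replace the variance by $d(p)$. Under (\ref{P}), $G_\beta$ decreases on $(0,d)$, and the substitution $p=G_\beta(r)-\ell$ turns the right-hand side into $S(d)$. \epf

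We call $d$ the \emph{width} of $\sigma$. As it is the smallest root,
\begin{equation}\label{root}
G_\beta(r)>G_\beta(d)=\ell\quad\mbox{for }0<r<d,\qquad\mbox{and}\qquad\beta d\le\chi(d).
\end{equation}
We call $\sigma$ a \emph{pure state} if $\Var\sigma=Nd+o(N)$. Its mean $m$ is then its \emph{centre}. By reversibility, two independent continuations of $\hat X_0$ for time $t$ form one stationary path of length $2t$. Hence, for any locally stationary $\sigma$ with mean $m$,
\begin{equation}\label{two}
\E\Var(X_t|X_0)=ND(2t)+o(N),\qquad \E|m_t(X_0)-m|^2=\Var\sigma-ND(2t)+o(N).
\end{equation}
In particular the centre of a pure state can be recovered from a single sample. It equals $m_{t_N}(X_0)+o(\sqrt N)$ whenever $t_N\to\infty$ slowly enough.

\stmt{Lemma 3}{A pure state with centre $m$ and width $d$ satisfies
\begin{equation}\label{TAPeq}
\int U\,d\sigma=U_d(m)-N\beta^2\Theta(d)+o(N),\qquad
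\nabla U_d(m)=o(\sqrt N),\qquad
\frac{\Delta U_d(m)}N\to\frac1d+\beta^2df''(d).
\end{equation}}

\pf Take a small number $s$ and a vector $z$ with $|z|/\sqrt N$ small, and put $q=|z|^2/2N+s/2$. For $0\le u\le1$ let
\[
w(x)=m+z+u(x-m),\qquad s_u=s+d(1-u^2),\qquad \psi(u)=N^{-1}\E\,U_{s_u}(w(X_0)).
\]
Write $F(x)=(\nabla U_{s_u})(w(x))$, and let $\ell_u$ be the limit of $N^{-1}(\Delta U_{s_u})(w(X_0))$. By Lemma 1(b),
\[
\psi'(u)=N^{-1}\E\,F(X_0)\cdot(X_0-m)-ud\,\ell_u+o(1).
\]
In the first term we may replace $X_0$ by $X_t$ and write $X_t-m=(X_t-X_0)+(X_0-m)$. By reversibility and (\ref{two}), the second part contributes at most $C\sqrt{d-D(2t)}+o(1)$. This vanishes as $t\to\infty$.

The first part is given by (\ref{FDT}) and (\ref{SD}) with $W=W_{s_u}(w(X_t))$. Purity and concentration imply that $(X_t-m)\cdot(X_{t'}-m)/N\to d-D(t-t')$ and $z\cdot(X_t-m)=o(N)$. The correlation in (\ref{SD}) is therefore
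\[
c(t')=f''\big(q+d-u[d-D(t-t')]\big).
\]
Since $\int_0^\infty\Gamma=d$, the first part tends, as $t\to\infty$, to
\[
ud\,\ell_u-u\beta^2d\int_0^df''(q+d-u[d-r])\,dr=ud\,\ell_u-\beta^2d\,\big[f'(q+d)-f'(q+d-ud)\big].
\]
The terms with $\ell_u$ cancel, and integration over $u$ gives
\begin{equation}\label{shifted}
\E\,U_s(X_0+z)=U_{s+d}(m+z)-N\beta^2\int_0^drf''(q+r)\,dr+o(N).
\end{equation}
At $s=0$, $z=0$ this is the first claim.

After division by $N$, both sides of (\ref{shifted}) have bounded second derivatives in $s$ and $z/\sqrt N$, apart from the error term. Their first derivatives at zero therefore agree up to $o(1)$. The $z$-derivative gives the second claim, because $\E\nabla U(X_0)=o(\sqrt N)$ by (\ref{LS}). The $s$-derivative gives
\[
\ell=N^{-1}\Delta U_d(m)-\beta^2[df''(d)-f'(d)+f'(0)]+o(1),
\]
which is the third claim since $\ell=G_\beta(d)$. \epf

\stmt{Lemma 4}{Fix $\beta$ and $d>0$. The following holds for most $V$, uniformly in $|m|\le R\sqrt N/2$. Let $\sigma$ be any law with mass $1-o(1)$ in $|x|\le R\sqrt N/2$. Suppose that $|x-m|^2/N\to d$ in $L^1(\sigma)$, and that $\int(x-m)(x-m)^Td\sigma$ has norm $o(N)$. Then
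\[
h(\sigma)\le\int U\,d\sigma-U_d(m)+N\Lambda(d)+o(N).
\]}

\pf Put $Y(z)=V(m+z)-V_d(m)-z\cdot\nabla V_d(m)$. If $|z|^2=|z'|^2=Nd$ and $z\cdot z'=Nq$, the covariance of $Y(z)$ and $Y(z')$ is $N[f(d-q)-f(d)+qf'(d)]$. It equals $N\Theta(d)$ at $q=d$ and vanishes at $q=0$.

Let $\mathcal B_n$ be the set of $(z_1,\dots,z_n)$ with $|z_i\cdot z_j/N-d\,\delta_{ij}|\le n^{-2}$ for all $i,j$. Averaging over the disorder gives
\[
\E\int_{\mathcal B_n}e^{-\beta\sum_iY(z_i)}\,dz\le e^{nN[\Lambda(d)+C/n]} .
\]
Apply Markov's inequality on a net of $(Cn)^N$ centres with mesh $\sqrt N/n$, and use Lemma 1(a). For most $V$, the integral is then at most $\exp nN[\Lambda(d)+Cn^{-1}\log n]$ for all $m$ simultaneously.

Under the hypotheses, $n$ independent samples of $x-m$ lie in $\mathcal B_n$ with probability $1-o(1)$. Apply the Gibbs variational inequality to their joint law conditioned on $\mathcal B_n$. This gives
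\[
h(\sigma)-\beta\int Y(x-m)\,d\sigma\le N[\Lambda(d)+Cn^{-1}\log n]+o(N).
\]
Finally $\beta\int Y\,d\sigma=\int U\,d\sigma-U_d(m)+o(N)$, and $n$ is arbitrary. \epf

For $U=\beta H$ and $T=1/\beta$, these lemmas identify the TAP functional of the model as
\begin{equation}\label{TAP}
F_{TAP}(m,d)=H_d(m)-\frac{NT}2\log(2\pi ed)-\frac{N}{2T}\big[f(0)-f(d)+df'(d)\big].
\end{equation}
The last two relations in (\ref{TAPeq}) say that the centre and width of a pure state form an approximate stationary point of (\ref{TAP}). Under (\ref{P}) the state has entropy $NS(d)+o(N)$, so its free energy is the value of (\ref{TAP}) up to $o(N)$. At $d=T/\mu$, (\ref{TAP}) differs from the variational functional of \cite{FSW} only by a term independent of $m$, to leading order. The stability condition $\beta d\le\chi(d)$ then reads $f''(T/\mu)\le\mu^2$. This explains why that functional detects the de Almeida--Thouless line.

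\stmt{Lemma 5}{Let $\sigma$ be locally stationary with width $d$. There are arbitrarily slowly growing times $t_N$ with the following properties. For most $x\sim\sigma$, the law $\sigma_x$ of $X_{t_N}$ given $X_0=x$ is a pure state of width $d$. The mixture of the $\sigma_x$ has entropy at least $h(\sigma)-o(N)$, and its mean of $U$ is $\int U\,d\sigma+o(N)$.}

\pf Let $n_N\to\infty$ so slowly that (\ref{couple}) and (\ref{two}) hold uniformly for $t\le4n_N$ and $e^{Cn_N}$ is admissible. The functional $\int U\,d\rho-h(\rho)$ decreases along the Langevin flow at rate $\mathcal I(\rho)$. Together with (\ref{couple}), this proves the last sentence for every time up to $2n_N$.

Now start the flow from a point $x$. At time $1$ the functional is at most $C(N+|x|^2)$, by Girsanov comparison with Brownian motion. At time $2n_N$ its average over $x\sim\sigma$ is at least $-CN$. Hence there is a time $t_N\in[n_N,2n_N]$ at which the average of $\mathcal I(\sigma_x)$ is at most $CN/n_N$.

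Most $\sigma_x$ are therefore locally stationary, and by concentration they have the same $\ell$ as $\sigma$. By Lemma 2 their variances are at least $Nd-o(N)$. By (\ref{two}) the average variance is $Nd+o(N)$. So most of them are pure. \epf

We now ask which states the dynamics can reach, and the disorder becomes random again. Let $X=X(V,\xi)$ be a function of the field (\ref{family}) and of an independent standard Gaussian input $\xi$. Write $V^a$ for the field shifted by $a$, so that $V^a_s(x)=V_s(x+a)$. The vector $X^a=a+X(V^a,\xi)$ is the result of the same procedure with the well, the cutoff and the initial condition centred at $a$. We call $X$ a \emph{run} if, for $V\in\Omega_N$ and $|a|\le2\sqrt N$, the map $(V,a,\xi)\mapsto X^a$ has an admissible Lipschitz constant. Here $V$ and $\xi$ carry their Cameron--Martin norms.

The map $V\mapsto\nabla V_s(x)$ has norm $O(1)$. By Gr\"onwall's lemma, a run therefore remains a run when it is followed by Langevin dynamics of slowly growing duration, with any deterministic bounded schedule of $\beta$ and $s$. The same is true when it is followed by the map $m_{t_N}$.

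A run is called locally stationary for $\beta H$ if the disorder average of $\mathcal I({\rm law}(X|V))$ is $o(N)$. The conditional law is then locally stationary for most $V$. By Gaussian concentration, its limiting energy, Laplacian and width do not depend on $V$. The time $t_N$ in Lemma 5 can also be chosen independently of $V$, by averaging over $V$ in its proof.

\stmt{Lemma 6}{Let $\sigma$ be locally stationary, with width $d$ such that $\beta d<\chi(d)$.

{\rm(i)} The law $\sigma$ is a pure state.

{\rm(ii)} If $\sigma$ is the conditional law of a run that is locally stationary for $\beta H$, then $\beta d=1/\mu$.}

\pf Let $m=m_{t_N}(X)$ be the centre supplied by Lemma 5. It is a Lipschitz function of Gaussian variables, with an admissible constant $L$. It satisfies the last two relations in (\ref{TAPeq}), and by concentration it does so in $L^2$.

Suppose that we vary some of the Gaussian variables with the others fixed, in such a way that $m$ has mean $M$ and variance $\delta N$, where $\delta>0$ is small and fixed. Suppose also that $\nabla U_d(m)=w+o(\sqrt N)$, where $w$ has mean zero. Put $A=\nabla^2U_d(M)$. Expand the gradient around $M$ and subtract its mean. Since $|m-M|$ concentrates, this gives
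\[
A(m-M)=w+O(\delta\sqrt N)\qquad\mbox{in }L^2 .
\]
The spectrum of $A$ is asymptotically a semicircle of radius $2\beta/\chi(d)$, centred at $1/d+\beta^2d/\chi(d)^2+O(\sqrt\delta)$. Its lower edge is $(1-\beta d/\chi(d))^2/d+O(\sqrt\delta)$, which is positive. At most $\omega_NN$ eigenvalues lie below half of this edge. The covariance of $m$ is at most $L^2I$, so the projection of $m-M$ on their eigenvectors is $o(\sqrt N)$. Let $A^+$ be the inverse of $A$ on the span of the remaining eigenvectors. Then
\begin{equation}\label{resp}
m-M=A^+w+O(\delta\sqrt N),\qquad N^{-1}\tr A^+=d+O(\sqrt\delta).
\end{equation}
The second relation is the Stieltjes transform of the semicircle.

(i) If $\sigma$ is not pure, the total variance of $m$ is of order $N$. Write its Gaussian input as $\sqrt{1-\alpha}\,\xi_0+\sqrt\alpha\,\xi_1$. The mean variance of $m$ given $\xi_0$ is continuous in $\alpha$, so it equals $\delta N$ for some $\alpha$. By concentration, the conditional variance is then $\delta N+o(N)$ for most $\xi_0$. Now (\ref{resp}) with $w=0$ gives $\sqrt\delta\le C\delta$, which is false for small $\delta$.

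(ii) Keep $V$ and $\xi$ fixed, and move the well to $a=\sqrt\alpha\,\zeta$, with $\zeta$ standard Gaussian and $\alpha\le1$. By stationarity, $V^a$ has the law of $V$ and is independent of $a$. This has two consequences. First, $m^a$ satisfies (\ref{TAPeq}) for the displaced well, so that $w=\beta\mu a$. Second, $m^a-a$ is independent of $\zeta$, so that
\[
\E_\zeta\,m^a\cdot\zeta=\sqrt\alpha\,N+o(N).
\]
At $\alpha=1$ this shows that the variance of $m^a$ is at least $N-o(N)$. As in (i), we can thus choose a deterministic $\alpha$ for which the variance is $\delta N+o(N)$ for most $(V,\xi)$. By (\ref{resp}), $\alpha\ge c\delta$. Taking the scalar product of (\ref{resp}) with $\zeta$ gives
\[
\sqrt\alpha=\beta\mu\sqrt\alpha\,\big(d+O(\sqrt\delta)\big)+O(\delta).
\]
Divide by $\sqrt\alpha$ and let $\delta\to0$. \epf

By (\ref{root}), the larger root of $\beta d=\chi(d)$ is never a width. For $\beta>\beta_d$ neither is $1/\beta\mu$, because $G_\beta(d_\beta)<G_\beta(1/\beta\mu)$. The width of a locally stationary run therefore satisfies
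\begin{equation}\label{widths}
d=\frac1{\beta\mu}\ \ (\beta<\beta_0),\qquad
d\in\Big\{d_\beta,\frac1{\beta\mu}\Big\}\ \ (\beta_0\le\beta\le\beta_d),\qquad
d=d_\beta\ \ (\beta>\beta_d).
\end{equation}
Below the dynamical transition, only marginal states are reached.

\stmt{Lemma 7}{A run that is locally stationary for $\beta H$, with width $d=1/\beta\mu$, has energy $NE_{eq}(\beta)+o(N)$.}

\pf Put $\kappa=f''(d)$; by (\ref{root}), $\kappa\le\mu^2$. The centres satisfy $\nabla H_d(m)=o(\sqrt N)$ and $\Delta V_d(m)/N\to\kappa/\mu$. By Lemmas 3 and 5 it suffices to show that, for most $V$, no such point has $|H_d(m)/N-e(d)|>\eta$.

Suppose that $m$ is such a point. Let $A=\nabla^2H_d(m)$, let $\mathcal B$ be the ball of radius $\sqrt N$, and let $\rho>0$ be small. Consider the ellipsoid $m+\rho(A^2+\rho^{2/3})^{-1/2}\mathcal B$. Its diameter is $O(\rho^{2/3}\sqrt N)$, so throughout it
\[
|\nabla H_d|\le(\rho+C\rho^{4/3})\sqrt N,\qquad |\Delta V_d/N-\kappa/\mu|\le C\rho^{2/3},\qquad |H_d/N-e(d)|>\eta/2 .
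\]
By the semicircle law its volume is $\rho^N|\mathcal B|\exp(-N[\log\mu+\kappa/2\mu^2+o_\rho(1)])$.

Now compute the expected volume of the set defined by these three inequalities. By stationarity we may integrate over $x$ with $(V_d,\nabla V_d,\Delta V_d)$ held fixed. The first inequality gives a factor $\mu^{-N}(\rho+C\rho^{4/3})^N|\mathcal B|$ and forces $x\approx-\nabla V_d/\mu$. The second has probability at most $\exp(-N[\kappa/2\mu^2-o_\rho(1)])$.

The vector $\nabla V_d$ has covariance $|f'(d)|I$ and is independent of $(V_d,\Delta V_d)$. Given the second inequality, $V_d/N$ has mean close to $f'(d)/\mu$ and variance $O(1/N)$. The typical value of $H_d/N$ is thus $e(d)$, and the third inequality costs a further factor $e^{-c(\eta)N}$. For small $\rho$ the expected volume is exponentially smaller than that of the ellipsoid. Markov's inequality completes the proof. \epf

The only input we need from equilibrium theory is the replica-symmetric bound \cite{Guerra}. In our setting it states that for every $V$-dependent law
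\begin{equation}\label{RS}
h(X|V)-\beta\,\E H_s(X)\le N\phi(\beta,s)+o(N),\qquad
\phi(\beta,s)=\frac12\log\frac{2\pi}{\beta\mu}+\frac{\beta^2}2\Big[f(s)-f\Big(s+\frac1{\beta\mu}\Big)\Big]-\frac{\beta\mu s}2 .
\end{equation}
To see this, put $r_0=1/\beta\mu$ and interpolate between $V_s$ and a linear Gaussian field whose components have variance $|f'(s+r_0)|$. The derivative of $N^{-1}\E\log Z$ along the interpolation is an average of $\frac{\beta^2}2[f(s)-f(s+r)+rf'(s+r_0)]$ over the normalized squared distance $r$ of two replicas. By convexity of $f$, this is largest at $r=r_0$. Adding the Gaussian integral for the linear field gives $\phi$. The Gibbs variational inequality then yields (\ref{RS}); for large $R$ the cutoff has a negligible effect.

One checks that $\partial_\beta\phi(\beta,0)=-E_{eq}(\beta)$ and $\partial_s\phi(\beta,0)=-\frac12G_\beta(1/\beta\mu)$. Write $E=\E H(X)/N$ and $K_{eq}=\beta E-h(X|V)/N+\phi(\beta,0)$. Applying (\ref{RS}) at neighbouring values of $\beta$ and $s$ shows that, for small $K_{eq}$,
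\begin{equation}\label{sqrt}
|E-E_{eq}(\beta)|\le C\sqrt{(K_{eq})_+}+o(1),\qquad
|\ell-G_\beta(1/\beta\mu)|\le C\sqrt{(K_{eq})_+}+o(1).
\end{equation}
The second bound will be used only for locally stationary runs.

We now define the free energy against which the cooling is measured. Let $\phi_*(\beta)=\phi(\beta,0)$ for $\beta\le\beta_d$, and
\[
\phi_*(\beta)=\Lambda(d_\beta)-\beta\varepsilon_*(d_\beta)+\Sigma_d\qquad\mbox{for }\beta\ge\beta_d .
\]
The constant $\Sigma_d$ is fixed by continuity at $\beta_d$; it plays the role of the complexity at the dynamical transition. The function $\Lambda(d)-\beta\varepsilon_*(d)$ is stationary at $d=d_\beta$. Hence $\phi_*$ is $C^1$ and $\phi_*'=-E_*$. Put
\[
K=\beta E-h(X|V)/N+\phi_*(\beta).
\]

\stmt{Lemma 8}{For $\beta>\beta_d$, every run that is locally stationary for $\beta H$ satisfies
\begin{equation}\label{key}
K\ge(\beta-\beta_d)\big(E-E_*(\beta)\big)-o(1).
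\end{equation}}

\pf By (\ref{widths}) the width is $d=d_\beta$. Let $\tilde X$ be a sample from the pure state $\sigma_X$ of Lemma 5, and let $m$ be the centre of that state. Put
\[
\varepsilon=\lim\E H_d(m)/N,\qquad\Sigma=\lim h(X|V)/N-S(d).
\]
By Lemma 3, $E\to\varepsilon-\beta\Theta(d)$. Therefore
\[
E-E_*\to\varepsilon-\varepsilon_*(d),\qquad K\to\beta(\varepsilon-\varepsilon_*(d))-(\Sigma-\Sigma_d),
\]
and (\ref{key}) is equivalent to
\begin{equation}\label{count}
\Sigma-\Sigma_d\le\beta_d\,\big(\varepsilon-\varepsilon_*(d)\big).
\end{equation}
We prove (\ref{count}) in three steps.

\smallskip
\emph{Step 1: the same centres carry pure states at inverse temperature $\beta_d$.} For $0\le r\le d_1$ put $s(r)=\chi(r)/\beta_d-r$. By (\ref{slope}), this function decreases strictly to $s(d_1)=0$. Since $\chi$ vanishes at $r_-$, (\ref{slope}) also gives $-s(r)>r_-$.

Let $s=s(d)$, $\bar d=d+s$ and $\bar U=\beta_dH_{-s}$. A bar will denote quantities formed with $\beta_d$ and $f(\cdot-s)$. Then $\bar U_{\bar d}=\beta_dH_d$ and $\beta_d\bar d=\beta d=\chi(d)$. It follows that $m$ satisfies the last two relations in (\ref{TAPeq}) for $\bar U$ and the width $\bar d$ as well. Moreover, by (\ref{slope}),
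\begin{equation}\label{Pbar}
\beta_dr<\chi(r-s)\qquad\mbox{for }0<r<\bar d .
\end{equation}

To build the state, let $Z_0$ be an independent centred Gaussian vector of covariance $\bar dI$, and solve
\[
dZ=-\big[\nabla\bar U(m+Z)-v_t+\lambda_tZ\big]dt+\sqrt2\,dB,
\]
\[
v_t=\E[\nabla\bar U(m+Z_t)\,|\,V,m],\qquad
\lambda_t=\frac{N-\E\,Z_t\cdot\nabla\bar U(m+Z_t)}{N\bar d}.
\]
This McKean--Vlasov equation preserves $\E[Z_t|V,m]=0$ and $\E|Z_t|^2=N\bar d$. The multiplier $\lambda_t$ is deterministic. It is bounded because $\nabla\bar U$ is Lipschitz and $Z_t$ is conditionally centred. The solution therefore exists for all times. By Gr\"onwall's lemma, applied first in $L^2$ and then pathwise, $m+Z_t$ is a run for slowly growing $t$.

Because of the two conservation laws, $\E\bar U(m+Z_t)-h(Z_t|V,m)$ decreases at a rate equal to the mean of $\mathcal I$. Here $\mathcal I$ is computed for the law of $m+Z_t$ given $(V,m)$ and for the potential
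\[
\bar U(x)-v_t\cdot x+\lambda_t|x-m|^2/2 .
\]
The total decrease is $O(N)$. Hence there is a slowly growing time at which, for most $(V,m)$, the conditional law of $\bar X=m+Z_t$ is locally stationary for that potential.

By concentration, the variance of this law is $N\bar d+o(N)$. Its width is thus at most $\bar d$. A smaller width is impossible, by (\ref{Pbar}) and Lemma 6(i). So it is a pure state with centre $m$ and width $\bar d$. Compare its equations (\ref{TAPeq}) with those that $m$ already satisfies. This gives $v_t=o(\sqrt N)$ and $\lambda_t=o(1)$, so the state is pure for $\bar U$ itself. Lemmas 2 and 3, with (\ref{Pbar}), now give
\begin{equation}\label{newstate}
\E\bar U(\bar X)/N\to\beta_d\varepsilon-\beta_d^2\bar\Theta(\bar d),\qquad
h(\bar X|V,X)\ge N\bar S(\bar d)-o(N).
\end{equation}

\smallskip
\emph{Step 2: no complexity is lost.} By the remark after (\ref{two}), there is a function $\hat m$ of $(V,\bar X)$ with $\E|m-\hat m|^2=o(N)$. For most $(V,\bar X)$, the conditional law of $\tilde X$ is therefore a mixture of pure states of width $d$ with centres $\hat m+o(\sqrt N)$, up to a part of vanishing weight. Such a mixture satisfies the hypotheses of Lemma 4 at $\hat m$. Together with Lemma 3 this gives
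\[
h(\tilde X|V,\bar X)\le NS(d)+o(N).
\]
Given $(V,X)$, the vectors $\tilde X$ and $\bar X$ are independent. The data-processing inequality therefore yields
\[
h(\tilde X|V)-h(\tilde X|V,\bar X)\le h(\bar X|V)-h(\bar X|V,X).
\]
By Lemma 5 the left-hand side is at least $N\Sigma-o(N)$. Using (\ref{newstate}), we obtain
\begin{equation}\label{Fbar}
N^{-1}\big[\E\bar U(\bar X)-h(\bar X|V)\big]\le\beta_d\varepsilon-\Sigma-\bar\Lambda(\bar d)+o(1).
\end{equation}

\smallskip
\emph{Step 3: smoothing the landscape back.} Starting from $\bar X$, run Langevin dynamics for $\beta_dH_{-s'}$, while $s'$ decreases linearly from $s$ to $0$ over a slowly growing time. The time integral of the mean of $\mathcal I$ is $O(N)$. So at all but a vanishing fraction of times we have a locally stationary run.

Write $s'=s(r)$, with $d\le r\le d_1$. By (\ref{slope}), the smallest marginal width for this landscape is $r+s'$, and $\beta_d(r+s')=\chi(r)<1/\mu$. By Lemma 6(ii), the actual width is either marginal or equal to $1/\beta_d\mu$. In both cases it is at least $r+s'$. By (\ref{root}), the normalized Laplacian is then at most
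\[
\ell_*(s')=\frac1{r+s'}+\beta_d^2\big[f'(r)-f'(-s')\big].
\]
By Lemma 1(b), the left-hand side of (\ref{Fbar}) increases during the whole process by at most $\frac12\int_0^s\ell_*(s')\,ds'+o(1)$. At the end the landscape is $H$, and (\ref{RS}) applies. Hence
\begin{equation}\label{back}
-\phi(\beta_d,0)\le\beta_d\varepsilon-\Sigma-\bar\Lambda(\bar d)+\frac12\int_0^s\ell_*(s')\,ds' .
\end{equation}

To evaluate the integral, consider
\[
\Phi(r,s')=\beta_d\varepsilon_*(r)-\frac12\log[2\pi e(r+s')]-\frac{\beta_d^2}2\int_{-s'}^r(u+s')f''(u)\,du .
\]
On the curve $s'=s(r)$ we have $\partial_r\Phi=0$ and $\partial_{s'}\Phi=-\ell_*/2$. The values at the two ends of the curve are
\[
\Phi(d_1,0)=\Sigma_d-\phi(\beta_d,0),\qquad \Phi(d,s)=\beta_d\varepsilon_*(d)-\bar\Lambda(\bar d).
\]
Substituting $\frac12\int_0^s\ell_*=\Phi(d_1,0)-\Phi(d,s)$ in (\ref{back}) gives (\ref{count}). \epf

We can now prove (\ref{main}). Let $E(t)$ and $K(t)$ refer to the process (\ref{SA}) with $\beta=b(t/\tau)$, and let $I(t)$ be the disorder average of $\mathcal I/N$. The Fokker--Planck equation gives the second law in the form
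\begin{equation}\label{second}
\dot K=-I+\dot\beta\,(E-E_*(\beta)).
\end{equation}
By (\ref{dissip}), $E$ is bounded and $K$ is bounded below, uniformly in $t$, $\tau$ and $N$. Also $K(0)\le C$.

Fix $u_0>0$ with $b(u_0)<\beta_0$, and a small $\delta>0$. There is $c_\delta>0$ with the following property. For every $\eta'>0$ there is $\iota>0$ such that, for each fixed $\tau$ and all large $N$, at every time with $I(t)\le\iota$:
\begin{itemize}
\item[(A)] if $t\le u_0\tau$, then $K\le\eta'$;
\item[(B)] if $\beta\le\beta_d-\delta$ and $K\le c_\delta$, then $E-E_*\le\eta'$;
\item[(C)] if $\beta\ge\beta_d+\delta$, then $(\beta-\beta_d)(E-E_*)\le K+\eta'$.
\end{itemize}
Indeed, suppose that one of these fails. Take counterexamples with $\iota_j\to0$, and with $N_j$ so large that $e^{C\tau_j}$ is admissible. They form a locally stationary run. In case (A), (\ref{widths}) and Lemmas 2 and 7 give
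\[
K\le\beta E_{eq}-S(1/\beta\mu)+\phi(\beta,0)+o(1)=o(1).
\]
In case (B), $G_\beta(d_\beta)-G_\beta(1/\beta\mu)$ is bounded away from zero. For small $c_\delta$, (\ref{sqrt}) therefore excludes the width $d_\beta$, and Lemma 7 applies. Case (C) is Lemma 8. In each case we reach a contradiction.

Choose $\eta'$ much smaller than $c_\delta$ and $\delta^2$. Then take $\tau$ so large that the last term in (\ref{second}) is at most $\iota/2$. We now have $\dot K\le-\iota/2$ whenever $I>\iota$, and such times have total duration at most $C/\iota$. We follow $K$ through the cooling, with constants $C$ independent of $\delta$.

By (A), $K\le\eta'$ from time $C/\iota$ until time $u_0\tau$. By (B), $\dot K\le\eta'\dot\beta$ afterwards, as long as $K\le c_\delta$ and $\beta\le\beta_d-\delta$. Hence $K\le C\eta'$ until $\beta$ reaches $\beta_d-\delta$.

In the window $|\beta-\beta_d|\le\delta$, the analogue of (\ref{second}) for $K_{eq}$, together with (\ref{sqrt}), gives $\dot K_{eq}\le C\dot\beta\sqrt{K_{eq}+\eta'}$. Thus $K_{eq}\le C\delta^2$ in the window. Since $|E_*-E_{eq}|\le C\delta$ there, also $K\le C\delta^2$. By (\ref{sqrt}), $E-E_*\le C\delta$ from time $C/\iota$ until the end of the window.

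For $\beta\ge\beta_d+\delta$, (C) and (\ref{second}) give
\[
\dot K\le\dot\beta\,\frac{K_++\eta'}{\beta-\beta_d}.
\]
The ratio $(K_++\eta')/(\beta-\beta_d)$ is therefore nonincreasing, and it starts below $C\delta$. By (C) again, $E-E_*\le C\delta$ whenever $I\le\iota$.

We have shown that $E-E_*\le C\delta$ outside a set of times whose duration is bounded independently of $\tau$. For fixed $\tau$, $H(X_t)/N$ concentrates around $E(t)$. Since $\delta$ is arbitrary, (\ref{main}) follows.

It remains to compare (\ref{Estar}) with (\ref{Eth}). At $d=d_1$ the equation defining $\beta_d$ says that $\hat d=1/\beta_d\mu$. Then $g(r)=\beta_dr$, and $\varepsilon_{th}(d_1)=\varepsilon_*(d_1)$. Since $d_\beta$ decreases strictly in $\beta$, it is enough to show that
\[
\varepsilon_{th}'(d)<\varepsilon_*'(d)=1/\chi(d)\qquad\mbox{for }d\le d_1 .
\]
Write $c=\chi(d)$, $\hat\kappa=f''(\hat d)$ and $\theta=g'$, and put
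\[
P=\int_d^{\hat d}f''(r)\,dr=\frac{\mu(\hat d-d)}c,\qquad
Q=\int_d^{\hat d}\frac{r-d}{\hat d-d}\,f''(r)\,dr .
\]
The definition of $\hat d$ says that $\chi^{-2}$ and $g^{-2}$ have the same integral over $[d,\hat d]$. The strictly convex function $\chi-g$ vanishes at $d$, so it must be first negative and then positive. Hence $\chi'(d)<\theta$ and $\hat\kappa<\mu^2$. As $\mu c<1$, it follows that $\mu-\hat\kappa c>0$.

Differentiation gives $\partial_d\hat d=P(\chi'(d)-\theta)/(\mu-\hat\kappa c)$, and then
\begin{equation}\label{compare}
\varepsilon_{th}'(d)-\frac1c=\frac{\chi'(d)-\theta}{\mu-\hat\kappa c}
\Big[\frac{P(\mu^2-\hat\kappa)}{2\mu}+cQ\big(f''(d)-\hat\kappa\big)-P(\mu-\hat\kappa c)\Big].
\end{equation}
As a Laplace transform, $f''$ is log-convex, so $-f'''/f''$ is nonincreasing. The mean of $(r-d)/(\hat d-d)$ on $[d,\hat d]$ under the weight $f''$ is therefore at least its mean under the weight $-f'''$. That is,
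\[
\frac QP\ge\frac{\mu/c-\hat\kappa}{f''(d)-\hat\kappa}.
\]
The last two terms in the bracket of (\ref{compare}) thus have a nonnegative sum, while the first term is positive. The prefactor is negative. This completes the proof of the Theorem. \epf

The gap need not be small. For $f(r)=1/(1+r)$ and $\mu\to0$ one finds $\beta_d=2$ and $d_1=1$. At zero temperature the threshold energy is then $-5/(2\sqrt2)\approx-1.77$, whereas $E_*=3/4-2\sqrt2\approx-2.08$.

Formula (\ref{Estar}) describes a particle that stays in equilibrium down to the dynamical transition and then follows marginal states whose complexity remains $\Sigma_d$. By (\ref{count}), no locally stationary run can go below $E_*$ without losing complexity. We expect $E_*$ to be the exact energy of slow cooling, but we have proved only the upper bound. The argument also gives no rate in $\tau$. It makes no claim about the energy actually reached after a sudden quench; for recent predictions on that question in spherical models see \cite{Lang}.

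Finally we comment on the closest earlier work. Conservation of complexity during cooling was proposed by Montanari and Ricci-Tersenghi \cite{MRT}. They used the static count of states, whereas (\ref{count}) concerns only the states that a run can reach. On the rigorous side, Sellke \cite{Sellke} showed that low-temperature Langevin dynamics reaches the threshold of the pure spherical models. Annealing is known to sample spherical and Sherrington--Kirkpatrick models in high-temperature regimes \cite{HMRW,DHMR}. We know of no earlier proof that cooling through a discontinuous transition ends strictly below the threshold.

Several ingredients come from elsewhere. The notion of a locally stationary distribution is from \cite{LMRRW}. Lemma 4 adapts Subag's multi-replica approach to the TAP free energy \cite{SubagTAP}, and $\sqrt{f''}$ in (\ref{Estar}) is the rate of his Hessian descent \cite{SubagAlg}. That stable algorithms miss strictly stable minima is the theme of \cite{HSstable}; Lemma 6 obtains the version needed here from translation invariance. The volume argument in Lemma 7 is in the spirit of \cite{HStriv}. The mode-coupling equation in Lemma 2 is classical for equilibrium initial conditions \cite{CHS,CLD}.

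\begin{thebibliography}{99}
\bibitem{CK} L. F. Cugliandolo and J. Kurchan, {\it Phys. Rev. Lett.} {\bf 71}, 173 (1993).
\bibitem{CLD} L. F. Cugliandolo and P. Le Doussal, {\it Phys. Rev. E} {\bf 53}, 1525 (1996).
\bibitem{MRT} A. Montanari and F. Ricci-Tersenghi, {\it Phys. Rev. B} {\bf 70}, 134406 (2004) [cond-mat/0401649].
\bibitem{SF} Y. Sun, A. Crisanti, F. Krzakala, L. Leuzzi and L. Zdeborov\'a, {\it J. Stat. Mech.}, P07002 (2012).
\bibitem{KZ} F. Krzakala and L. Zdeborov\'a, {\it Performance of simulated annealing in $p$-spin glasses}, arXiv:1309.1736.
\bibitem{FFR} G. Folena, S. Franz and F. Ricci-Tersenghi, {\it Phys. Rev. X} {\bf 10}, 031045 (2020) [arXiv:1903.01421].
\bibitem{Baldwin} C. L. Baldwin, {\it Reaching states below the threshold energy in spin glasses via quantum annealing}, arXiv:2603.23602.
\bibitem{MP} M. M\'ezard and G. Parisi, {\it J. Phys. I France} {\bf 1}, 809 (1991); A. Engel, {\it Nucl. Phys. B} {\bf 410}, 617 (1993).
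\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers, {\it Nucl. Phys. B} {\bf 764}, 128 (2007).
\bibitem{BAK} G. Ben Arous and P. Kivimae, {\it The free energy of the elastic manifold}, arXiv:2410.19094, and references therein.
\bibitem{FSW} Y. V. Fyodorov, H.-J. Sommers and I. Williams, {\it The density of stationary points in a high-dimensional random energy landscape and the onset of glassy behaviour}, {\it JETP Lett.} {\bf 85}, 261 (2007).
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, {\it IEEE Trans. Inf. Theory} {\bf 51}, 1261 (2005).
\bibitem{Guerra} F. Guerra, {\it Fields Inst. Commun.} {\bf 30}, 161 (2001).
\bibitem{Lang} J. Lang, V. Citro, L. Leuzzi and F. Ricci-Tersenghi, {\it Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses}, arXiv:2608.20623.
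\bibitem{Sellke} M. Sellke, {\it The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses}, {\it Comm. Pure Appl. Math.} {\bf 77} (2024).
\bibitem{HMRW} B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu, {\it Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses}, Proc. STOC (2025).
\bibitem{DHMR} H. Du, B. Huang, S. Mohanty and A. Rajaraman, {\it Sampling from the Sherrington--Kirkpatrick model up to criticality}, arXiv:2610.17717.
\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, {\it Locally stationary distributions: a framework for analyzing slow-mixing Markov chains}, Proc. FOCS (2024).
\bibitem{SubagTAP} E. Subag, {\it Free energy landscapes in spherical spin glasses}, {\it Duke Math. J.} {\bf 173} (2024).
\bibitem{SubagAlg} E. Subag, {\it Comm. Pure Appl. Math.} {\bf 74}, 1021 (2021).
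\bibitem{HSstable} B. Huang and M. Sellke, {\it Strong low degree hardness for stable local optima in spin glasses}, preprint (2025).
\bibitem{HStriv} B. Huang and M. Sellke, {\it Strong topological trivialization of multi-species spherical spin glasses}, arXiv:2308.09677.
\bibitem{CHS} A. Crisanti, H. Horner and H.-J. Sommers, {\it Z. Phys. B} {\bf 92}, 257 (1993).
\end{thebibliography}
\end{document}
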